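# Sharp residual bounds for the approximate Prony method with rectangular Hankel matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The approximate Prony method (APM) fits an exponential sum to $2N+1$ real samples by means of a singular vector of a Hankel matrix with $L+1$ columns. For a square matrix, an eigenvector gives a residual no larger than the corresponding singular value. For $L<N$, the known bound contains a factor that depends on the data. We determine the worst case of this factor up to a fixed power of $N$. For $2\le L<N$ it equals $\exp\int_0^L\log\cot\frac{\pi x}{4N}\,dx$, which grows like $(3.2099\ldots)^N$ already for $L=N-1$. We also determine the loss that no algorithm can avoid. For $1\le r\le L\le N$, we compare the distance of the data to sums of $r$ exponentials, with complex nodes allowed, and the $(r+1)$-st singular value. Their largest ratio equals $\exp\big(\frac12\int_{L-r}^{L+r}\log\cot\frac{\pi x}{4N}\,dx\big)$, again up to a fixed power of $N$.

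*Key words:* Exponential sum, approximate Prony method, rectangular Hankel matrix, singular value, structured low rank approximation, products of polynomials.

*AMS Subject Classifications:* 65F15, 65F20, 15B05, 41A30, 30C10, 94A12.

## 1. Introduction

Suppose that real samples $\mathbf h=(h_k)_{k=0}^{2N}$ are to be approximated by a real-valued exponential sum

$$g_k=\sum_{j=1}^r a_j w_j^k\qquad(k=0,\dots,2N)\tag{1.1}$$

with complex coefficients $a_j$ and complex nodes $w_j$. Let $d_r(\mathbf h)$ be the infimum of the Euclidean error $\|\mathbf h-\mathbf g\|$ over all such sums. For $r\le L\le N$ we form the Hankel matrix

$$\mathbf H_L(\mathbf h):=(h_{k+l})_{k,l=0}^{2N-L,\,L}$$

and denote its singular values by $\sigma_1\ge\dots\ge\sigma_{L+1}$.

The approximate Prony method of D. Potts and M. Tasche [1] regards a right singular vector $u$ of this matrix as a polynomial. Its $L$ zeros serve as nodes, and the coefficients are found by least squares. By APM we mean these steps 1–3 of [1, Algorithm 3.3], applied to the smallest singular value.

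For the square case $L=N$ the method is due to G. Beylkin and L. Monzón [2], whose argument bounds the residual by the singular value. The rectangular version in [1] lowers the degree of the polynomial. Its residual is at most $\gamma\,\sigma_{L+1}$, where $\gamma$ bounds the quotient of the discrete Fourier transforms of the left and right singular vectors (see [1, Theorem 3.1 and Remark 3.2]). No estimate of $\gamma$ is given for $L<N$.

We ask what the rectangular shape costs. How large can the residual be in comparison with the singular value, and how much of this loss is caused by the algorithm? Put $n:=2N+1$ and

$$\Phi:=\exp\int_0^L\log\cot\frac{\pi x}{4N}\,dx,\qquad \Psi_r:=\exp\Big(\frac12\int_{L-r}^{L+r}\log\cot\frac{\pi x}{4N}\,dx\Big).\tag{1.2}$$

We prove that

$$\sup_{\mathbf h}\frac{\text{residual of APM}}{\sigma_{L+1}}=n^{O(1)}\,\Phi\qquad(2\le L<N),\tag{1.3}$$

$$\sup_{\mathbf h}\frac{d_r(\mathbf h)}{\sigma_{r+1}}=n^{O(1)}\,\Psi_r\qquad(1\le r\le L\le N).\tag{1.4}$$

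Here $n^{O(1)}$ is a factor between $n^{-C}$ and $n^C$ with an absolute constant $C$. The word "sharp" in the title refers to this precision.

For $L=N-1$, the best approximation is therefore within a polynomial factor of $\sigma_{L+1}$, whereas the APM can lose an exponential factor. This happens for a signal with $L$ equispaced frequencies, coefficients of modulus one, and suitably chosen noise. The smallest singular value in that example is simple.

For infinite Hankel matrices, the theorem of Adamjan, Arov and Krein [3] identifies singular values with structured approximation errors. See [4, 5] for its use with exponential sums. For finite square Hankel matrices, Rump [6] showed that the structured distance to singularity is the smallest singular value. Approximation of rank one is treated in [7] and the positive semidefinite case in [8]. Cifuentes [9] finds the nearest structured rank deficient matrix by a convex relaxation if the noise is sufficiently small. The accuracy of the classical Prony method for a fixed number of clustered nodes is analyzed in [10]. We are not aware of an earlier result that gives the dependence on the shape of the matrix in (1.3) or (1.4).

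Constants of the type $\Phi$ are known from Boyd's inequality for factors of polynomials [11]. Rump and Sekigawa [12] related such inequalities to structured condition numbers of Toeplitz systems. The lower bound in (1.4) comes from the known ill-conditioning of blocks of the Fourier matrix, see [13] and, for the exact rate for square blocks, [14]. Our main contributions are the lower bound in (1.3) and the upper bound in (1.4).

Section 2 translates the problem into one about products of polynomials. In Section 3 we prove (1.3). Section 4 reduces a rectangular Hankel matrix to a weighted square one, and Section 5 deduces (1.4). Section 6 evaluates the bounds in some typical cases.

## 2. Hankel matrices and products of polynomials

Throughout, $1\le r\le L\le N$ and $K:=2N-L$. We write $X\lesssim Y$ if $X\le n^CY$ with an absolute constant $C$. The constants in $O(\cdot)$ are also absolute.

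Let $\mathcal P_d$ be the space of complex polynomials of degree at most $d$. We identify a polynomial $x$ with its coefficient vector. Its Euclidean norm is $\|x\|$, and $\|x\|_\infty$ is its maximum modulus on the unit circle $\mathbb T$. We use the grid and the mean value

$$\Theta:=\{z:\ z^n=(-1)^{L-1}\},\qquad\langle\chi\rangle:=\frac1n\sum_{\theta\in\Theta}\chi(\theta).$$

The grid consists of $N$ conjugate pairs and one real point. Its points are at least $4/n$ apart, and $\langle z^j\rangle=0$ for $0<|j|<n$. For $x\in\mathcal P_{2N}$ and $\zeta\in\mathbb T$ we have

$$\|x\|^2=\langle|x|^2\rangle,\qquad\|x\|\le\|x\|_\infty\le\sqrt n\,\|x\|,\qquad\|x\|\le n\,\|(z-\zeta)x\|.\tag{2.1}$$

For the last inequality, note that the coefficients of $x$ are partial sums of those of $(z-\zeta)x$, with unimodular weights.

The data define a linear functional on $\mathcal P_{2N}$ by $\ell_{\mathbf h}(z^k):=h_k$. Then

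$$\ell_{\mathbf h}(xy)=y^{\mathrm T}\mathbf H_L(\mathbf h)\,x\qquad(x\in\mathcal P_L,\ y\in\mathcal P_K).$$

For $0\ne x\in\mathcal P_r$, consider the $r$-dimensional space of all $\mathbf g$ for which $\ell_{\mathbf g}$ vanishes on $x\mathcal P_{2N-r}$. If $x$ has $r$ simple zeros, this is the space of exponential sums with these nodes. By duality, the distance of $\mathbf h$ from it is

$$\operatorname{res}_r(\mathbf h,x):=\max_{0\ne y\in\mathcal P_{2N-r}}\frac{|\ell_{\mathbf h}(xy)|}{\|xy\|}.\tag{2.2}$$

For real $x$, the nearest element is real and real $y$ suffice. Thus the residual of the APM is $\operatorname{res}_L(\mathbf h,u)$. Since (2.2) is continuous in $x\ne0$,

$$d_r(\mathbf h)=\min\{\operatorname{res}_r(\mathbf h,x):\ 0\ne x\in\mathcal P_r\text{ real}\}.\tag{2.3}$$

The Hankel matrix of (1.1) has rank at most $r$, and $\|\mathbf H_L(\mathbf e)\|_2\le\sqrt{L+1}\,\|\mathbf e\|$. Hence

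$$\sigma_{r+1}\le\sqrt{L+1}\;d_r(\mathbf h).\tag{2.4}$$

For $0\le t\le1$ and $0\le a\le b\le1$ we set

$$G(t):=\int_0^t\log\cot\frac{\pi x}{2}\,dx,\qquad\Omega(a,b):=G\Big(\frac{b+a}2\Big)-G\Big(\frac{b-a}2\Big).$$

Then $G(1-t)=G(t)$, $\log\Phi=2N\,G(\frac L{2N})$ and $\log\Psi_r=N\,\Omega(\frac rN,\frac LN)$. The modulus of continuity of $G$ is $O(\delta\log(2/\delta))$. Therefore

$$(N+O(1))\,\Omega(a,b)=\log\Psi_r+O(\log n)\quad\text{if }\ a=\frac{r+O(1)}N,\ \ b=\frac{L+O(1)}N.\tag{2.5}$$

We need Boyd's inequality for prescribed degrees and include a proof.

**Lemma 2.1** (cf. [11]) *For all $x\in\mathcal P_L$ and $y\in\mathcal P_K$,*

$$\|x\|_\infty\|y\|_\infty\le\Phi\,\|xy\|_\infty .$$

*Proof.* 1. By continuity we may assume that $xy=c\prod_{j=1}^{2N}(z-\zeta_j)$ with $c\ne0$. For $\xi_1,\xi_2\in\mathbb T$ and $t>0$ we have

$$t^K|x(\xi_1)y(\xi_2)|\le|c|\prod_{j=1}^{2N}\max\{|\xi_1-\zeta_j|,\,t|\xi_2-\zeta_j|\}.$$

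By Jensen's formula, the logarithm of the right-hand side is the mean over $\theta$ of $\log|c\prod_j(P-\zeta_jQ)|$, where $P:=\xi_1+te^{i\theta}\xi_2$ and $Q:=1+te^{i\theta}$. The maximum principle gives

$$\Big|c\prod_j(P-\zeta_jQ)\Big|\le\|xy\|_\infty\max\{|P|,|Q|\}^{2N}.$$

2. Both $\log|P|$ and $\log|Q|$ are translates of $\chi(\theta):=\log|1+te^{i\theta}|$. With $\chi_0:=\chi(\pi/2)$, their maximum is at most $\chi_0+(\log|P|-\chi_0)_++(\log|Q|-\chi_0)_+$. Its mean is thus at most

$$I(t):=\frac1\pi\int_{-\pi/2}^{\pi/2}\chi(\theta)\,d\theta .$$

We have $I(0)=0$ and $tI'(t)=\frac2\pi\arctan t$. For $t=\tan\frac{\pi K}{4N}$, integration by parts yields $2N\,I(t)-K\log t=2N\,G(\frac K{2N})=\log\Phi$. ■

## 3. Worst case of the approximate Prony method

**Lemma 3.1** *Let $u$ be a real right singular vector of $\mathbf H_L(\mathbf h)$ with singular value $\sigma$. Then*

$$\operatorname{res}_L(\mathbf h,u)\le\sqrt n\,\Phi\,\sigma .$$

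*If $L=N$ and $u$ is an eigenvector, then $\operatorname{res}_N(\mathbf h,u)\le\sigma$ (cf. [2]).*

*Proof.* We have $|\ell_{\mathbf h}(uy)|\le\sigma\|u\|\|y\|$. Now apply (2.1), (2.2) and Lemma 2.1. For an eigenvector, $|\ell_{\mathbf h}(uy)|=\sigma|\langle y\bar u\rangle|\le\sigma\|uy\|$. ■

The first estimate uses only the size of $\mathbf H_L(\mathbf h)u$, and for $L=N$ it is far too large. For $2\le L<N$, however, it cannot be improved by more than a power of $n$.

**Theorem 3.2** *Let $2\le L<N$, and let $\mathbf f=(f(k))_{k=0}^{2N}$ be the samples of the real-valued function*

$$f(x):=\sum_{j=1}^Le^{i\omega_j(x+1)},\qquad\omega_j:=\frac{(L+1-2j)\pi}{n}.$$

*Then there is a real vector $\mathbf e$ with $\|\mathbf e\|\le\Phi^{-1}$ such that the following holds.*

*(i) The smallest singular value of $\mathbf H_L(\mathbf f+\mathbf e)$ is positive and simple, and its right singular vector $u$ has $L$ simple zeros.*

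*(ii) Every exponential sum with these zeros as nodes has distance at least $c\,n^{-34}$ from $\mathbf f$, where $c>0$ is an absolute constant.*

*Proof.* We construct the two singular vectors by a fixed point argument and then read off the data.

1. Let $\mathcal A:=\{e^{i\omega_j}:j=1,\dots,L\}\subset\Theta$ and $\mathcal B:=\Theta\setminus\mathcal A$. Their elements are denoted by $\alpha$ and $\beta$, respectively. We have $\operatorname{Re}\alpha>0$ and $\operatorname{Re}\alpha>\operatorname{Re}\beta$. Define the real polynomials

$$A(z):=\prod_\alpha(z-\alpha),\qquad B(z):=\frac{(-1)^{L-1}z^n-1}{A(z)}$$

of degrees $L$ and $K+1$. Then

$$A'(\alpha)B(\alpha)=n/\alpha,\qquad A(\beta)B'(\beta)=n/\beta.\tag{3.1}$$

The midpoint rule overestimates the integral of a concave function. Hence

$$\log|A(-1)|\ge\int_0^L\log\Big(2\cos\frac{\pi x}{2n}\Big)dx,$$

$$\log|B(1)|\ge\int_0^{n-L}\log\Big(2\cos\frac{\pi x}{2n}\Big)dx=-\int_0^L\log\Big(2\sin\frac{\pi x}{2n}\Big)dx.$$

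It follows that $|A(-1)B(1)|\ge\Phi$. By (2.1), and since both leading coefficients are $\pm1$,

$$\Lambda:=\|A\|\,\|B\|\ge\max\{1,\Phi/n\}.\tag{3.2}$$

We introduce the weighted means

$$\mathrm E_\alpha\chi:=\frac{\langle|B|^2\chi\rangle}{\|B\|^2},\qquad\mathrm E_\beta\chi:=\frac{\langle|A|^2\chi\rangle}{\|A\|^2}$$

over $\mathcal A$ and $\mathcal B$, and the transform

$$\mathrm C\chi(\alpha):=\mathrm E_\beta\frac{\chi(\beta)}{\alpha-\beta}.$$

Finally, with a sufficiently small absolute constant $c_0>0$, put

$$\varepsilon:=c_0n^{-12},\qquad\eta:=\varepsilon/\Lambda\le\varepsilon,\qquad q(z):=\eta\,(1+z)/2 .$$

2. Let $\mathcal C$ be the compact convex set of all $\psi:\mathcal B\to\mathbb C$ with $\psi(\bar\beta)=\overline{\psi(\beta)}$ and $|\psi|\le2\eta^2$. For $\psi\in\mathcal C$, define $p\in\mathcal P_K$ and a monic polynomial $u$ of degree $L$ by

$$\beta\,p(\beta)=\psi(\beta)\,\overline{A(\beta)},\qquad u(\alpha)=\overline{\alpha\,p(\alpha)}.\tag{3.3}$$

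Put $v:=Aq+p$. All three polynomials are real, and $v\in\mathcal P_K$ because $L<N$.

Lagrange interpolation and (3.1) give $p(\alpha)=\|A\|^2B(\alpha)\,\mathrm C\psi(\alpha)$, and then

$$\varphi(z):=\frac{u(z)}{A(z)}-1=\sum_\alpha\frac{u(\alpha)}{A'(\alpha)(z-\alpha)}=\Lambda^2\,\mathrm E_\alpha\frac{\overline{\mathrm C\psi(\alpha)}}{z-\alpha}.\tag{3.4}$$

Since $|\mathrm C\psi|\le n\eta^2/2$, we obtain

$$|\varphi(z)|\le n^2\varepsilon^2\le\varepsilon\qquad\text{if }\operatorname{dist}(z,\mathcal A)\ge1/n.\tag{3.5}$$

By Rouché's theorem, $u$ has exactly one zero in each of the $L$ disjoint disks $|z-\alpha|<1/n$.

On $\mathcal B$ we now set

$$\lambda:=\frac{\mathrm E_\beta\big[\,|v/A|^2/(1+\varphi)\big]}{\mathrm E_\beta[1+\bar\varphi]},\qquad\mathrm T\psi:=\frac1{1-\lambda}\Big(\frac{|v/A|^2}{1+\varphi}-\lambda(1+\bar\varphi)\Big).$$

The number $\lambda$ is real by conjugate symmetry, and $\mathrm E_\beta\mathrm T\psi=0$. From (3.3) we get $|v/A-q|\le2\eta^2$ on $\mathcal B$. Moreover $|q(\beta)|^2=\eta^2(1+\operatorname{Re}\beta)/2$. With $\tau(\beta):=\operatorname{Re}\beta-\mathrm E_\beta\operatorname{Re}\beta$, it follows from (3.5) that

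$$\lambda=\mathrm E_\beta|q|^2+O(\varepsilon\eta^2),\qquad\mathrm T\psi=\frac{\eta^2}2\big(\tau+O(\varepsilon)\big).\tag{3.6}$$

As $|\tau|\le2$, the continuous map $\mathrm T$ sends $\mathcal C$ into itself. By Brouwer's theorem it has a fixed point $\psi$, which we keep from now on.

By (3.1), the coefficient of $z^K$ in $p$ is $\pm\|A\|^2\,\mathrm E_\beta\psi=0$. Hence $p\in\mathcal P_{K-1}$.

3. Define $\hat h(\alpha):=\alpha$ and $\hat h(\beta):=\overline{v(\beta)}/u(\beta)$. The data $h_k:=\langle\hat hz^k\rangle$ are real. By (3.3) and $\mathrm T\psi=\psi$, the identities

$$\hat h\,u=\bar v,\qquad\hat h\,v=\lambda\bar u+(1-\lambda)zp$$

hold on both $\mathcal A$ and $\mathcal B$. For $x\in\mathcal P_L$ we have $\langle zpx\rangle=0$, because only the powers $z,\dots,z^{2N}$ occur. Thus

$$\ell_{\mathbf h}(uy)=\langle y\bar v\rangle\quad(y\in\mathcal P_K),\qquad\ell_{\mathbf h}(xv)=\lambda\langle x\bar u\rangle\quad(x\in\mathcal P_L).$$

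In matrix form, $\mathbf H_L(\mathbf h)u=v$ and $\mathbf H_L(\mathbf h)^{\mathrm T}v=\lambda u$. We have $v\ne0$, since $|q|>2\eta^2$ at the points of $\mathcal B$ adjacent to $\mathcal A$. So $u$ is a right singular vector, and by (3.6) its singular value $\sqrt\lambda$ lies in $(0,2\eta]$.

The part of $\mathbf h$ that comes from $\mathcal A$ is $\mathbf g:=\mathbf f/n$. On $\mathcal B$ we have $|\hat h|\le2\eta$. Therefore

$$\|\mathbf h-\mathbf g\|\le2\eta,\qquad\|\mathbf H_L(\mathbf h-\mathbf g)\|_2\le2\eta.\tag{3.7}$$

We take $\mathbf e:=n(\mathbf h-\mathbf g)$, so that $\mathbf f+\mathbf e=n\mathbf h$. By (3.2), $\|\mathbf e\|\le2n^2\varepsilon/\Phi\le\Phi^{-1}$.

4. Next we show that the other singular values are larger. By (3.1),

$$\ell_{\mathbf g}(F)=\sum_\alpha\frac{F(\alpha)}{A'(\alpha)B(\alpha)}\qquad(F\in\mathcal P_{2N}).\tag{3.8}$$

For $\zeta\in\mathbb T$ let $y_\zeta:=(A(\zeta)B-B(\zeta)A)/(z-\zeta)\in\mathcal P_K$. For $x\in\mathcal P_{L-1}$, Lagrange's formula gives $\ell_{\mathbf g}(xy_\zeta)=-x(\zeta)$. Hence, by (2.1),

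$$|x(\zeta)|\le n\big(|A(\zeta)|\,\|B\|+|B(\zeta)|\,\|A\|\big)\,\|\mathbf H_L(\mathbf g)x\|.$$

Taking the $L^2$ norm on $\mathbb T$, we find $\|x\|\le2n\Lambda\|\mathbf H_L(\mathbf g)x\|$ on a space of dimension $L$. By (3.7), the $L$-th singular value of $\mathbf H_L(\mathbf h)$ is at least $\eta/(2n\varepsilon)-2\eta>2\eta$. This proves (i).

5. For $\beta\in\mathcal B$ take $y:=B/(z-\beta)\in\mathcal P_K$. Then $\ell_{\mathbf g}(uy)=-\varphi(\beta)$ by (3.4) and (3.8). On the circle $|z|=1+1/n$ we have $|uB|=|1+\varphi|\,|AB|\le8$ by (3.5). So $\|uy\|\le8n$ by (2.1), and (2.2) gives

$$\operatorname{res}_L(\mathbf f,u)\ge\frac18\max_\beta|\varphi(\beta)|\ge\frac1{16}\,\big|\mathrm E_\beta[\tau\varphi]\big|.\tag{3.9}$$

From (3.4) and (3.6) we get

$$\mathrm E_\beta[\tau\varphi]=-\Lambda^2\,\mathrm E_\alpha\big[\overline{\mathrm C\psi}\;\mathrm C\tau\big]=-\frac{\varepsilon^2}2\Big(\mathrm E_\alpha|\mathrm C\tau|^2+O(n^2\varepsilon)\Big).\tag{3.10}$$

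6. It remains to bound $\mathrm E_\alpha|\mathrm C\tau|^2$ from below. Choose $\xi\in\mathbb T$ with $\operatorname{Re}\xi=\mathrm E_\beta\operatorname{Re}\beta$. Pairing $\beta$ with $\bar\beta$ and using $\mathrm E_\beta\tau=0$, we obtain

$$\mathrm C\tau(\alpha)=\frac{i\operatorname{Im}\alpha}{2\alpha}\,\mathrm E_\beta\frac{\tau}{\operatorname{Re}(\alpha-\beta)}=\frac{i\operatorname{Im}\alpha}{2\alpha}\,\mathrm E_\beta\frac{\tau^2}{\operatorname{Re}(\alpha-\beta)\operatorname{Re}(\alpha-\xi)}.$$

Both factors of the last denominator lie in $(0,2]$. Thus $|\mathrm C\tau(\alpha)|\ge\frac18|\operatorname{Im}\alpha|\,\mathrm E_\beta\tau^2$.

Now $2|\tau(\beta)|=|\beta-\xi|\,|\beta-\bar\xi|$ and $2|\operatorname{Im}\alpha|^2\ge|\alpha-1|^2$. The polynomials $(z-\xi)(z-\bar\xi)A$ and $(z-1)B$ belong to $\mathcal P_{2N}$, since $2\le L<N$. Hence (2.1) yields

$$\mathrm E_\beta\tau^2\ge\tfrac14n^{-4},\qquad\mathrm E_\alpha|\operatorname{Im}\alpha|^2\ge\tfrac12n^{-2},\qquad\mathrm E_\alpha|\mathrm C\tau|^2\ge2^{-11}n^{-10}.$$

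For small $c_0$, the error term in (3.10) is at most half of the last bound. Then (3.9) gives $\operatorname{res}_L(\mathbf f,u)\ge2^{-17}c_0^2\,n^{-34}$, which is (ii). ■

**Corollary 3.3** *Let $2\le L<N$. Let $\mathbf h$ range over the real data for which $\sigma_{L+1}$ is positive and simple and its right singular vector $u$ has $L$ simple zeros. Then*

$$\sup_{\mathbf h}\frac{\operatorname{res}_L(\mathbf h,u)}{\sigma_{L+1}}=n^{O(1)}\Phi,\qquad\sup_{\mathbf h}\frac{\operatorname{res}_L(\mathbf h,u)}{d_L(\mathbf h)}=n^{O(1)}\Phi .$$

*Proof.* The upper bounds follow from Lemma 3.1 and (2.4). For the lower bounds, by (2.4) it suffices to treat the second quotient. Take $\mathbf h=\mathbf f+\mathbf e$ from Theorem 3.2, so that $d_L(\mathbf h)\le\Phi^{-1}$. If $\Phi^{-1}\le\frac c2n^{-34}$, then $\operatorname{res}_L(\mathbf h,u)\ge\frac c2n^{-34}$. Otherwise $\Phi\lesssim1$, and $\operatorname{res}_L(\mathbf h,u)\ge d_L(\mathbf h)$ is enough. ■

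**Remark 3.4** The frequencies in Theorem 3.2 are $2\pi/n$ apart, so the sampled exponentials are orthogonal. This spacing is nevertheless smaller than the separation assumed in [1, Section 4]. The theorem makes no assertion about signals with that larger separation. □

## 4. Reduction to a weighted square Hankel matrix

We now prepare the upper bound in (1.4). For $S\subset\Theta$ with $|S|=2(N-r)$, put

$$s(z):=\prod_{\theta\in S}(z-\theta),\qquad\|x\|_S^2:=\langle|s|\,|x|^2\rangle .$$

This is a Hilbert norm on $\mathcal P_r$, since $s\ne0$ at $2r+1$ grid points.

The next lemma shows that $d_r(\mathbf h)$ is controlled by a symmetric form $\ell_{\mathbf h}(sxx')$. Its proof combines diagonal scaling, as used for structured singular values [15], with Bang's choice of signs [16]. The last step is a weighted form of the argument in [2].

**Lemma 4.1** *For every real $\mathbf h$ there is a set $S\subset\Theta$ with $|S|=2(N-r)$ such that*

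$$\max_{0\ne x'\in\mathcal P_r}\frac{|\ell_{\mathbf h}(sxx')|}{\|x'\|_S}\ge\frac{d_r(\mathbf h)}{2(N+1)^2}\,\|x\|_S\qquad(x\in\mathcal P_r).$$

*Proof.* Write $\ell:=\ell_{\mathbf h}$ and $\mu:=d_r(\mathbf h)/(2N+2)$. We may assume $\mu>0$.

1. For a real unit vector $x\in\mathcal P_r$, consider the quadratic form

$$Q_x(y):=\mu^2\|xy\|^2-\ell(xy)^2$$

on the real polynomials of $\mathcal P_{2N-r}$. We claim that no convex combination of these forms is positive semidefinite.

Otherwise there are real $x_1,\dots,x_J\in\mathcal P_r$, not all zero, such that

$$\sum_j\ell(x_jy)^2\le\mu^2\langle W|y|^2\rangle,\qquad W:=\sum_j|x_j|^2,$$

for all real $y$. There are at most $N+1$ points $\theta\in\Theta$ with $\operatorname{Im}\theta\ge0$ and $W(\theta)>0$. At each of them, the real or the imaginary part of $(x_j(\theta))_j$ has length at least $\sqrt{W(\theta)/2}$. Let $\mathbf a_\theta$ be the unit vector in the direction of that part.

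Choose signs so that $\mathbf c:=\sum\pm\mathbf a_\theta$ has maximal length. Then $\|\mathbf c\|\le N+1$. Changing one sign cannot increase the length, which gives $|\mathbf c^{\mathrm T}\mathbf a_\theta|\ge1$.

The real polynomial $x:=\sum_jc_jx_j$ therefore satisfies $|x|^2\ge W/2$ on $\Theta$. By the Cauchy–Schwarz inequality,

$$|\ell(xy)|\le\sqrt2\,(N+1)\,\mu\,\|xy\|.$$

This contradicts (2.3) and proves the claim.

2. We separate the compact convex hull of the $Q_x$ from the cone of positive semidefinite forms. This gives a real matrix $\sum_jy_jy_j^{\mathrm T}$ with $\sum_jQ_x(y_j)<0$ for all real unit vectors $x$. After adding a small multiple of the identity, we may assume that $w:=\sum_j|y_j|^2>0$ on $\Theta$. Thus

$$\sum_j|\ell(xy_j)|^2>\mu^2\langle w|x|^2\rangle\qquad(0\ne x\in\mathcal P_r).$$

This also holds for complex $x$, since both sides are Hermitian forms with real matrices. As $\sum_j\langle|y_j|^2/w\rangle=1$, for each $x\ne0$ there is $y\in\mathcal P_{2N-r}$ with

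$$|\ell(xy)|^2>\mu^2\,\langle w|x|^2\rangle\,\langle|y|^2/w\rangle.\tag{4.1}$$

3. By (4.1), the space

$$\mathcal K:=\{y\in\mathcal P_{2N-r}:\ \ell(xy)=0\text{ for all }x\in\mathcal P_r\}$$

has dimension $2(N-r)$. Evaluate a basis of $\mathcal K$ on $\Theta$ and divide the values by $\sqrt w$. Let $S$ be a set of $2(N-r)$ points on which the determinant has maximal modulus. For $r=N$ take $S=\emptyset$.

Each $y\in\mathcal P_{2N-r}$ can be changed by an element of $\mathcal K$ so that it vanishes on $S$. The result has the form $sx'$ with $x'\in\mathcal P_r$. On $\Theta\setminus S$,

$$\frac{sx'}{\sqrt w}=\frac y{\sqrt w}\Big|_{\Theta\setminus S}-\mathbf M\,\frac y{\sqrt w}\Big|_S ,$$

where the entries of $\mathbf M$ have modulus at most one by Cramer's rule. We have

$$\|(\mathbf I,-\mathbf M)\|_2^2\le1+(2r+1)(2N-2r)\le(N+1)^2 .$$

By (4.1) and the Cauchy–Schwarz inequality, for each $x\ne0$ there is thus an $x'\in\mathcal P_r$ with

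$$|\ell(sxx')|>\frac\mu{N+1}\,\langle|sxx'|\rangle.\tag{4.2}$$

4. Let $\delta$ be the smallest singular value of the complex symmetric form $\ell(sxx')$ with respect to $\|\cdot\|_S$. By Takagi's factorization (see [17, Section 4.4]), there is $x\ne0$ with

$$\ell(sxx')=\delta\,\langle|s|\,\bar x\,x'\rangle\qquad(x'\in\mathcal P_r).$$

For this $x$, inequality (4.2) implies $\delta>\mu/(N+1)$, which is the assertion. ■

To return to the rectangular matrix, we have to distribute the zeros of $s$ between its rows and columns. We first solve the continuous version of this problem. Let $m$ be the normalized arc length on $\mathbb T$. For $a=b$, the following lemma is a consequence of the Stein–Weiss formula for conjugates of indicator functions [18].

**Lemma 4.2** *Let $E\subset\mathbb T$ be a finite union of arcs with $m(E)=a>0$, and let $a\le b\le1$. Then there is a function $\rho$ with $1_E\le\rho\le1$ and $\int\rho\,dm=b$ such that*

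$$V(z):=\int_{\mathbb T}\log|z-\zeta|\,\rho(\zeta)\,dm(\zeta)$$

*satisfies $\max V-\min V\le\Omega(a,b)$ on each circle $|z|=\varrho<1$.*

*Proof.* For $b=1$ take $\rho=1$. Now let $b<1$.

1. The function

$$F(z):=\int_E\frac{\zeta+z}{\zeta-z}\,dm(\zeta)$$

maps the unit disk into the strip $\Sigma:=\{0<\operatorname{Re}w<1\}$. It satisfies $F(0)=a$ and $\operatorname{Re}F=1_E$ almost everywhere on $\mathbb T$.

The map $w\mapsto\cos\frac{\pi w}2$ sends $\Sigma$ conformally onto the right half-plane slit along $[1,\infty)$. This domain is mapped into itself by multiplication with $\kappa:=\cos\frac{\pi b}2/\cos\frac{\pi a}2\in(0,1]$. Hence

$$\cos\frac{\pi R}2=\kappa\cos\frac{\pi F}2\tag{4.3}$$

defines an analytic map $R$ of the disk into $\Sigma$ with $R(0)=b$. The imaginary parts of $R$ and $F$ have the same sign. Both functions have bounded real part and so belong to the Hardy space $H^2$.

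By (4.3), at almost every point of $\mathbb T$ one of two cases occurs:

(a) $\operatorname{Re}R=\operatorname{Re}F\in\{0,1\}$ and $|\operatorname{Im}R|\le|\operatorname{Im}F|$;

(b) $\operatorname{Re}F=0$ and $R$ is real.

Thus $\rho:=\operatorname{Re}R$ satisfies $1_E\le\rho\le1$ and has mean $b$. Moreover, $(R\pm F)/2$ map the disk into $\Sigma$, except that $R-F=0$ if $a=b$.

2. The function $G$ extends analytically to $\Sigma$ and continuously to its closure. There we have $G(\bar w)=\overline{G(w)}$, $G(1-w)=G(w)$ and $G(w)=O(1+|w|)$. Since $\cot(iy)=-i\coth y$, we also have $\operatorname{Re}G(w)=\frac\pi2|\operatorname{Im}w|$ on $\partial\Sigma$. Therefore

$$\operatorname{Re}\Big[G\Big(\frac{R+F}2\Big)-G\Big(\frac{R-F}2\Big)\Big]=\frac\pi2\,|\operatorname{Im}R|$$

almost everywhere on $\mathbb T$. Indeed, in case (a) both arguments lie on $\partial\Sigma$, and in case (b) they are complex conjugates. The function in brackets belongs to $H^2$. Its mean equals its value at $0$, so

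$$\frac\pi2\int_{\mathbb T}|\operatorname{Im}R|\,dm=\Omega(a,b).$$

3. We have $R(z)=\int\frac{\zeta+z}{\zeta-z}\rho\,dm$, which gives $\frac{d}{d\theta}V(\varrho e^{i\theta})=\frac12\operatorname{Im}R(\varrho e^{i\theta})$. The oscillation of a periodic function is at most half of its total variation. Hence

$$\max V-\min V\le\frac14\int_0^{2\pi}|\operatorname{Im}R(\varrho e^{i\theta})|\,d\theta\le\Omega(a,b),$$

because $\operatorname{Im}R$ is the Poisson integral of its boundary values. ■

**Lemma 4.3** *For each $S\subset\Theta$ with $|S|=2(N-r)$ there is a factorization $s=s_1s_2$ with $\deg s_1=L-r$ and $\deg s_2=K-r$ such that*

$$\|s_1x\|\,\|s_2x'\|\lesssim\Psi_r\,\|x\|_S\,\|x'\|_S\qquad(x,x'\in\mathcal P_r).$$

*Proof.* 1. Let $T:=\Theta\setminus S$ and $t(z):=\prod_{\theta\in T}(z-\theta)$. Divide $\mathbb T$ into $n$ equal arcs centered at the grid points, and let $E$ be the union of the arcs belonging to $T$. Apply Lemma 4.2 with $a=(2r+1)/n$ and $b=(2L+1)/n$.

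The measure $\frac n2\rho\,dm$ gives mass $\frac12$ to each arc of $T$. The arcs of $S$ receive masses in $[0,\frac12]$ with sum $L-r$. Go once around the circle and add up the masses of the arcs of $S$. Put a point into $S_1$ whenever the integer part of the sum increases at its arc. Then $|S_1|=L-r$. Let $s_1$ be the monic polynomial with these zeros, and let $s_2:=s/s_1$.

2. The signed measure

$$\sum_{\theta\in S_1}\delta_\theta+\frac12\sum_{\theta\in T}\delta_\theta-\frac n2\,\rho\,dm$$

has total mass zero, and its distribution function is bounded by $2$ in modulus. Let $|z|=\varrho:=1-1/n$. The total variation of $\zeta\mapsto\log|z-\zeta|$ on $\mathbb T$ is at most $2\log(2n)$. Integration by parts shows that

$$U(z):=\log|s_1(z)|+\tfrac12\log|t(z)|=\tfrac n2V(z)+O(\log n).$$

By Lemma 4.2 and (2.5), on this circle

$$\max U-\min U\le\log\Psi_r+O(\log n).\tag{4.4}$$

3. For $\theta\in T$ we have $|s(\theta)t'(\theta)|=n$. Interpolating $x^2\in\mathcal P_{2r}$ at the $2r+1$ points of $T$, we get for $|z|=\varrho$

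$$|x(z)|^2\le|t(z)|\sum_{\theta\in T}\frac{|x(\theta)|^2}{|t'(\theta)|\,|z-\theta|}\le n\,|t(z)|\,\|x\|_S^2 .$$

Since $|st|\le2$ on this circle, it follows that

$$|s_1x|\le\sqrt n\,e^{U}\|x\|_S,\qquad|s_2x'|\le2\sqrt n\,e^{-U}\|x'\|_S .$$

Every $P\in\mathcal P_{2N}$ satisfies $\|P\|\le\varrho^{-2N}\max_{|z|=\varrho}|P|$, and $\varrho^{-2N}<3$. The assertion now follows from (4.4). ■

## 5. Distance to short exponential sums

**Theorem 5.1** *There is an absolute constant $C$ such that the following holds for all $1\le r\le L\le N$.*

*(i) For every real $\mathbf h$, the singular values of $\mathbf H_L(\mathbf h)$ satisfy*

$$d_r(\mathbf h)\le n^C\,\Psi_r\,\sigma_{r+1}.$$

*(ii) For the real data*

$$h_k:=\sum_{j=0}^r\exp\frac{i\pi(r-2j)k}{N+1}\qquad(k=0,\dots,2N)$$

*we have $d_r(\mathbf h)\ge\sqrt{N+1}$ and $0<\sigma_{r+1}\le n^C\,\Psi_r^{-1}$.*

*Proof.* 1. Choose $S$ by Lemma 4.1 and factor $s$ by Lemma 4.3. For each $x\in\mathcal P_r$ there is then $0\ne x'\in\mathcal P_r$ with

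$$d_r(\mathbf h)\,\|s_1x\|\,\|s_2x'\|\lesssim\Psi_r\,|\ell_{\mathbf h}(s_1x\cdot s_2x')|.$$

Here $s_1x\in\mathcal P_L$ and $s_2x'\in\mathcal P_K$. Hence

$$d_r(\mathbf h)\,\|s_1x\|\lesssim\Psi_r\,\|\mathbf H_L(\mathbf h)(s_1x)\|$$

on the space $s_1\mathcal P_r$ of dimension $r+1$. The Courant–Fischer theorem gives (i).

2. Let $w_0,\dots,w_r$ be the nodes in (ii), and put $\mathbf V_d:=(w_j^l)_{j=0,\,l=0}^{r,\,d}$. The rows of $\mathbf V_N$ are orthogonal and have length $\sqrt{N+1}$. So $\mathbf H_N(\mathbf h)=\mathbf V_N^{\mathrm T}\mathbf V_N$ has $r+1$ singular values equal to $N+1$. By (2.4) with $L=N$, we get $d_r(\mathbf h)\ge\sqrt{N+1}$. In particular $\sigma_{r+1}>0$ by (i).

Since $\mathbf H_L(\mathbf h)=\mathbf V_K^{\mathrm T}\mathbf V_L$ and $\|\mathbf V_K\|_2\le n$, it remains to show that the smallest singular value of $\mathbf V_L$ is $\lesssim\Psi_r^{-1}$. A rotation of the nodes does not change this singular value. We move a middle node to $1$. The other nodes can then be written as $e^{i\pi y_j}$ with

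$$0<|y_j|\le\frac{j+1}{N+1}\qquad(j=1,\dots,r).$$

By (2.1), it suffices to prove that

$$\Psi_r\lesssim\|x\|_\infty\tag{5.1}$$

for every $x\in\mathcal P_L$ that vanishes at these $r$ nodes and has $x(1)=1$.

3. Put $a:=r/(N+1)$ and $b:=(L+\frac12)/(N+1)$, so that $0<a<b<1$. Define $c>0$ by

$$\tanh c=\frac{\sin(\pi a/2)}{\sin(\pi b/2)},\qquad\text{that is,}\qquad c=\frac12\log\frac{\tan(\pi(b+a)/4)}{\tan(\pi(b-a)/4)}.\tag{5.2}$$

Then $c=O(\log n)$.

The map $w=i\sinh c\,(1+z)/(1-z)$ sends an arc of $\mathbb T$ onto $[-1,1]$. The Green function of the complement of this arc with pole at $1$ is $\Gamma(z)=\log|w+\sqrt{w^2-1}|\ge0$. We have $\Gamma(\infty)=c$ and

$$\Gamma_0(y):=\Gamma(e^{\pm i\pi y})=\operatorname{arcosh}\max\Big\{1,\ \sinh c\,\cot\frac{\pi y}2\Big\}\qquad(0<y\le1).$$

The Poisson–Jensen formula in this domain (see [19, Section 4.5]) gives

$$0=\log|x(1)|\le\log\|x\|_\infty-\sum_{j=1}^r\Gamma_0(|y_j|)+Lc .$$

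The function $\Gamma_0$ is nonincreasing, and $\Gamma_0(y)\le c+\log_+\cot\frac{\pi y}2$. Its integral over $[0,\frac2{N+1}]$ is therefore $O(\frac{\log n}n)$. Comparing the sum with an integral, we obtain

$$\log\|x\|_\infty\ge(N+1)\,J-O(\log n),\qquad J:=\int_0^a\operatorname{arcosh}\Big(\sinh c\,\cot\frac{\pi y}2\Big)dy-bc .$$

The argument of arcosh exceeds $1$ on $(0,a]$, because $\tanh c>\sin\frac{\pi a}2$.

4. To evaluate $J$, fix $a$ and let $b\in(a,1)$ vary, with $c$ given by (5.2). Then

$$\frac{\partial J}{\partial c}=\frac2\pi\arcsin\frac{\sin(\pi a/2)}{\tanh c}-b=0 .$$

Hence $dJ/db=-c$, and this equals $\partial\Omega/\partial b$ by (5.2). As $b\to a$, we have $c\to\infty$ and $(b-a)c\to0$, so that $J\to G(a)=\Omega(a,a)$. Thus $J=\Omega(a,b)$, and (5.1) follows from (2.5). ■

**Remark 5.2** The norms $\|\mathbf e\|$ and $\|\mathbf H_L(\mathbf e)\|_2$ agree up to a factor $\sqrt n$. By Theorem 5.1 with $r=L$, the spectral distance from a real Hankel matrix to the real rank deficient Hankel matrices can exceed $\sigma_{L+1}$ by the factor $n^{O(1)}\Psi_L$, and by no more. This is the rectangular counterpart of the equality in [6]. □

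## 6. Examples

We evaluate (1.2) in three situations. Note that $G(\frac12)=2\mathsf G/\pi$, where $\mathsf G=0.91596\ldots$ is Catalan's constant.

**Example 6.1** Let $N\ge3$. For $L=N$, the residual of the APM with an eigenvector is at most $\sigma_{L+1}$. For $L=N-1$ we have

$$\Phi=(1+O(1/N))\,e^{4\mathsf GN/\pi},\qquad e^{4\mathsf G/\pi}=3.2099\ldots,\qquad\Psi_L\le\frac{2e}\pi N .$$

Replacing one column by one row therefore changes the worst case factor of the APM from at most $1$ to an exponential. A sum of $L$ exponentials with error $\lesssim\sigma_{L+1}$ still exists for all data. □

**Example 6.2** For $r=L$ we have $\log\Psi_L=N\,G(L/N)$. This is symmetric under $L\mapsto N-L$. It is largest at $L=N/2$, where $\Psi_L=(1.7916\ldots)^N$. Since $\cot y\ge2\cot2y$ for $0<y<\pi/4$, we always have

$$\Phi\ge2^L\,\Psi_L .$$

For $2\le L<N$, the factor of the APM thus exceeds the unavoidable one by at least $2^L$, up to a power of $n$. □

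**Example 6.3** Suppose that $L$ is only an upper bound for the number $r$ of terms. For $0\le\delta<y\le\pi/4$ we have $\cot(y-\delta)\cot(y+\delta)\ge\cot^2y$. Hence

$$\Psi_r\ge\Big(\cot\frac{\pi L}{4N}\Big)^r .$$

If $L/N$ is fixed and $r/N\to0$, then $\Psi_r^{1/r}$ tends to $\cot\frac{\pi L}{4N}$. For $L=2N/3$, which is about one third of the data length, we get $\Psi_r\ge3^{r/2}$. For $L=N$ we have $\Psi_r=1$ for all $r$. □

Altogether, for each fixed ratio $L/N<1$, a small singular value $\sigma_{r+1}$ certifies a fit with $r$ terms only up to a factor that is exponential in $r$, apart from powers of $N$. The APM has a further loss, which appears as soon as the matrix is not square. These are worst case statements and do not describe random noise. The powers of $N$ in our estimates are crude, and their best values remain open.
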